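# A DICHOTOMY FOR THE EXPRESSIVE POWER OF MARGINAL CONSTRAINTS IN CROSS–ENTROPY MINIMIZATION

Claude

*Autonomous unpublished manuscript*

The minimum cross-entropy principle applies to arbitrary linear equality constraints. Tree and local computation methods address a special case, in which the constraints prescribe marginals on the edges of a hypergraph **A** and the prior is the maximum-entropy extension of marginals on the edges of a hypergraph **B**. We ask how much generality is lost when **A** and **B** are fixed and the finite value sets of the variables may be chosen freely. A general problem counts as expressed if it can be encoded so that the marginals are affine in its right-hand sides and the cross-entropy is preserved up to an additive constant. We prove that there are two cases. If **A** has a junction tree in which every edge of **B** lies within one node or two adjacent nodes, then the problem splits into matrix scalings, and a constraint on the mean of a distribution on $\{0,1,3,7\}$ cannot be expressed. Every other pair expresses every finite problem with a rational prior and rational constraint functions. In particular, entropy maximization under the three two-way marginals of a three-way table does so. The encoding is explicit, but not of polynomial size. For fixed hypergraphs, the same condition separates the polynomial from the NP-complete cases of the relative-consistency problem for integer tables.

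*Keywords:* cross-entropy, maximum-entropy extension, junction tree, log-linear model, universality

*Classification:* 62H17, 94A17, 05C65

## 1. INTRODUCTION

The minimum cross-entropy (MCE) principle revises a prior distribution in the light of known expected values [4]. On a finite set it leads to the following problem:

> Given a finite set $\Sigma$, a strictly positive distribution $s$ on $\Sigma$, a function $f:\Sigma\to\mathbb R^m$ and a point $\beta$ in the convex hull of $f(\Sigma)$, minimize the cross-entropy of $r$ with respect to $s$ over all distributions $r$ under which $f$ has mean $\beta$.

We call $(\Sigma,s,f)$ a *linear problem*, and call it *rational* if $s$ and $f$ take rational values. Examples are Jaynes's problem of a die with a known mean [8], updating on rational conditional probabilities, and maximum likelihood estimation in a log-linear model with an integer design matrix.

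Malvestuto [9] studied a more structured problem, governed by two hypergraphs $\mathbf A$ and $\mathbf B$ on a set of discrete variables:

> Given marginals $P$ on the edges of $\mathbf A$ and marginals $Q$ on the edges of $\mathbf B$, take the maximum-entropy (ME) extension $q$ of $Q$ as the prior, and find the extension of $P$ with least cross-entropy with respect to $q$.

He decomposed this problem along a tree, and ended by asking how such methods could be carried over to constraints other than marginal ones. We turn this question round. Fix $\mathbf A$ and $\mathbf B$, and hence the number of variables and of tables, but leave the value sets free. *Which linear problems are already instances of the marginal problem for $(\mathbf A,\mathbf B)$?*

We require the encoding to be exact (Definition 3.2). The prior $q$ and a decoding map from states to $\Sigma$ are chosen once, and the entries of $P$ are affine functions of $\beta$. The feasible distributions must decode to precisely those with mean $\beta$, and the least cross-entropy of a feasible distribution decoding to $r$ must be that of $r$, up to an additive constant. The solution of the linear problem is then the image of the MCE extension of $P$.

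Call $(\mathbf A,\mathbf B)$ *tame* if $\mathbf A$ has a junction tree such that every edge of $\mathbf B$ is contained in a node or in the union of two adjacent nodes. This can be tested in polynomial time. We prove the following.

(*Tame pairs*) — The marginal problem splits into one matrix scaling for each arc of the tree. It cannot express the problem of a die with faces $0,1,3,7$ and a known mean, whatever the prior on the faces.

(*All other pairs*) — The marginal problem expresses every rational linear problem. If $\mathbf A$ is cyclic, a uniform prior $q$ suffices.

(*Integer tables*) — For a fixed pair, deciding whether there is an integer table with given marginals on $\mathbf A$ that vanishes wherever $q$ does takes polynomial time if the pair is tame, and is NP-complete otherwise.

Thus a pair that expresses one particular four-point problem expresses all rational ones. For instance, the maximum likelihood estimator of every rational log-linear model is an affine slice of the estimator for a model of no three-way interaction (Corollary 6.5).

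*Related Work.* The closest result is the universality theorem of De Loera and Onn [5]. It represents every rational polytope, in polynomial time and bijectively on real and integer points, as a polytope of $r\times c\times3$ tables with given two-way marginals. That representation transfers linear objectives. Its auxiliary cells have entropy of their own, so it does not transfer the entropy. Our encoding preserves the cross-entropy exactly, for all right-hand sides at once, and we determine all pairs of hypergraphs for which this is possible. On the other hand, it is neither bijective nor of polynomial size.

Atserias and Kolaitis [1] proved that consistency of integer tables on a fixed hypergraph is polynomial in the acyclic case and NP-complete otherwise. We use their theorem and extend it to pairs.

Several tools come from elsewhere. The splitting in Section 2 adapts the hinge decomposition of [6] to pairs. The reduction to matrix scaling is essentially a case of Theorem 6.1 and Lemma 7.4 of [9]; see also [7] for one-variable marginals. Section 5 uses three random variables with prescribed laws and a constant sum, which are the subject of joint mixability [11]. Removing unwanted cliques by means of finite groups is an idea from Otto's work on hypergraph covers [10], and Lemma 6.1 is a known property of the retractable groups of [2].

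Sections 2 and 3 set up hypergraphs and distributions, and Section 4 treats tame pairs. Section 5 rewrites a rational linear problem in terms of three partitions of a finite set. Section 6 realizes these partitions as marginals and completes the dichotomy. Section 7 deals with integer tables, and Section 8 lists some open questions.

## 2. HYPERGRAPHS

We mostly use the terminology of [9]. A *hypergraph on* a finite nonempty set $X$ is a set of nonempty subsets of $X$, its *edges*, whose union is $X$. It is *simple* if no edge contains another. Two vertices are *adjacent* if they share an edge. For $Y\subseteq X$ we put $\mathbf A(Y)=\{A\cap Y:A\in\mathbf A\}\setminus\{\emptyset\}$. We say that $Y$ is *connected in* $\mathbf A$ if the adjacency graph of $\mathbf A(Y)$ is connected.

A *junction tree* for a simple hypergraph $\mathbf A$ is a tree with node set $\mathbf A$ in which the nodes containing any given vertex form a subtree. Adjacent nodes are allowed to be disjoint. The hypergraph is *acyclic* if it has a junction tree, and *cyclic* otherwise. In an acyclic hypergraph, every set of pairwise adjacent vertices lies in an edge [3].

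A *pair* $(\mathbf A,\mathbf B)$ consists of two hypergraphs on the same set $X$, with $\mathbf A$ simple. Nothing is lost by the last requirement, because the marginal on an edge determines the marginals on its subsets.

### 2.1. Tame pairs

A junction tree $T$ for $\mathbf A$ *carries* $\mathbf B$ if every edge of $\mathbf B$ is contained in a node or in the union of two adjacent nodes. The pair is *tame* if such a tree exists.

The *branches* of $T$ at a node $A$ are the components of $T-A$. The *variables of a branch* are the vertices outside $A$ that occur in its nodes. The definitions give the following.

**Fact 2.1.** Let $T$ carry $\mathbf B$, and let $A$ be a node. The variable sets of the branches at $A$ partition $X\setminus A$, and no edge of $\mathbf A\cup\mathbf B$ meets two of them.

### 2.2. Knots

A set $K\subseteq X$ is a *knot* of $(\mathbf A,\mathbf B)$ if $\mathbf A(K)$ has $k\ge3$ maximal edges $A_1,\dots,A_k$ and each set $K\setminus A_i$ is connected in $\mathbf A\cup\mathbf B$.

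**Example 2.2.** Let $\mathbf A=\{ab,bc,cd\}$. With $\mathbf B=\{ac,bd\}$ the pair is tame, although $\mathbf A\cup\mathbf B$ is cyclic. With $\mathbf B=\{ad,b,c\}$ the set $abcd$ is a knot, although $\mathbf A$ and $\mathbf B$ are both acyclic. The pair $(\{a,b,c\},\{abc\})$ also has a knot.

**Algorithm 1.**

*Input:* A pair $(\mathbf A,\mathbf B)$ on $X$.

*Output:* A junction tree for $\mathbf A$ that carries $\mathbf B$, or a knot.

*Procedure*

(1) If $\mathbf A$ has at most two edges, return the only tree with node set $\mathbf A$.

(2) If $X\setminus A$ is connected in $\mathbf A\cup\mathbf B$ for every $A\in\mathbf A$, return the knot $X$.

(3) Choose $A\in\mathbf A$ and a partition of $X\setminus A$ into nonempty sets $D_1,D_2$ such that no edge of $\mathbf A\cup\mathbf B$ meets both. Let $\mathbf A_i$ consist of $A$ and the edges of $\mathbf A$ that meet $D_i$. Apply the algorithm to $(\mathbf A_i,\mathbf B(A\cup D_i))$ for $i=1,2$.

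(4) If either call returns a knot, return it. Otherwise return the union of the two trees, glued at the node $A$.

**Lemma 2.3.** Algorithm 1 is correct and runs in polynomial time. In particular, a pair that is not tame has a knot.

*Proof.* We use induction on $|\mathbf A|$. Steps (1) and (2) are correct by definition.

In Step (3), every edge of $\mathbf A$ other than $A$ meets exactly one of $D_1,D_2$. Hence $|\mathbf A_1|+|\mathbf A_2|=|\mathbf A|+1$, and both terms are at least 2. So both calls have fewer edges, and Step (3) is executed at most $|\mathbf A|-2$ times in all.

The members of $\mathbf A_i$ are the maximal edges of $\mathbf A(A\cup D_i)$. Therefore a knot of either smaller pair is a knot of $(\mathbf A,\mathbf B)$. If both calls return trees, their union is a junction tree because $(A\cup D_1)\cap(A\cup D_2)=A$. It carries $\mathbf B$ because every edge of $\mathbf B$ lies in $A\cup D_1$ or in $A\cup D_2$. □

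Theorem 6.4 will show that the two outcomes exclude each other, so the algorithm decides tameness.

## 3. DISTRIBUTIONS

Give each variable in $X$ a finite value set, and let $\Omega$ be the set of states of $X$. We write $x_Y$ for the restriction of a state to $Y$, and $Z[Y]=\{x_Y:x\in Z\}$ for $Z\subseteq\Omega$. The marginal of a distribution $p$ on $Y$ is $p[Y]$, its support is $\|p\|$, and its entropy is $\mathcal H(p)$. If $\|p\|\subseteq\|q\|$, then $p$ is *dominated* by $q$ and the cross-entropy is

$$\mathcal D(p:q)=\sum_{x\in\|p\|}p(x)\log\frac{p(x)}{q(x)}.$$

Otherwise $\mathcal D(p:q)=+\infty$.

### 3.1. Extensions

A *probabilistic database* (*pdb*) with scheme $\mathbf A$ is a family $P=\{p_A:A\in\mathbf A\}$, where $p_A$ is a distribution on the states of $A$. An *extension* of $P$ is a distribution $p$ on $\Omega$ with $p[A]=p_A$ for all $A$. The pdb is *consistent* if it has an extension, and *$q$-consistent* if it has one dominated by $q$.

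A consistent pdb has a unique extension of maximum entropy, its *ME extension*, which dominates all the others. A $q$-consistent pdb has a unique extension minimizing $\mathcal D(\cdot:q)$, its *$q$-MCE extension* [4].

A set $Z\subseteq\Omega$ is *determined* by a hypergraph $\mathbf C$ if it contains every state $x$ such that $x_C\in Z[C]$ for all $C\in\mathbf C$.

**Lemma 3.1.** Let $Z\neq\emptyset$ be determined by $\mathbf A\cup\mathbf B$, and let $q$ be uniform on

$$R=\{x\in\Omega: x_B\in Z[B]\text{ for all }B\in\mathbf B\}.$$

Then $q$ is the ME extension of $\{q[B]:B\in\mathbf B\}$. Moreover, if a nonnegative table on $\Omega$ vanishes outside $R$, and its marginal on each $A\in\mathbf A$ vanishes outside $Z[A]$, then it vanishes outside $Z$.

*Proof.* Every extension of $\{q[B]:B\in\mathbf B\}$ is supported in $R$, and so has entropy at most $\log|R|=\mathcal H(q)$. The second assertion follows directly from the hypothesis on $Z$. □

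### 3.2. Expressing a linear problem

Let $(\Sigma,s,f)$ be a linear problem. The *mean* of a distribution $r$ on $\Sigma$ is $\sum_\sigma r(\sigma)f(\sigma)$. We denote by $s_\beta$ the distribution with mean $\beta$ that minimizes $\mathcal D(\cdot:s)$. For a map $\varphi:\Omega\to\Sigma$, we write $\varphi(p)$ for the image of $p$.

**Definition 3.2.** The pair $(\mathbf A,\mathbf B)$ *expresses* $(\Sigma,s,f)$ if there exist

- finite value sets and a map $\varphi:\Omega\to\Sigma$,
- a consistent pdb $Q$ with scheme $\mathbf B$, whose ME extension we call $q$,
- pdb's $P_\beta$ with scheme $\mathbf A$, for $\beta$ in the convex hull of $f(\Sigma)$, whose entries are affine functions of $\beta$,

and a constant $c$ such that, for all $\beta$ and all distributions $r$ on $\Sigma$,

$$\min\{\mathcal D(p:q): p\text{ extends }P_\beta,\ \varphi(p)=r\}=\begin{cases}\mathcal D(r:s)+c&\text{if }r\text{ has mean }\beta,\\ +\infty&\text{otherwise.}\end{cases}\tag{1}$$

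The minimum of the empty set is $+\infty$.

**Lemma 3.3.** In the situation of Definition 3.2, there are extensions $\kappa_\sigma$ of $P_{f(\sigma)}$, supported in $\varphi^{-1}(\sigma)$, with the following properties. If $r$ has mean $\beta$, then

$$\hat r=\sum_\sigma r(\sigma)\kappa_\sigma$$

extends $P_\beta$. The $q$-MCE extension of $P_\beta$ is $\widehat{s_\beta}$, and its image under $\varphi$ is $s_\beta$.

*Proof.* Let $\kappa_\sigma$ attain the minimum in (1) when $\beta=f(\sigma)$ and $r$ is the point mass at $\sigma$. Then $\mathcal D(\kappa_\sigma:q)=c-\log s(\sigma)$.

If $r$ has mean $\beta$, then $\hat r$ extends $P_\beta$ because the entries of $P_\beta$ are affine. The $\kappa_\sigma$ have disjoint supports, so

$$\mathcal D(\hat r:q)=\sum_\sigma r(\sigma)\big(\log r(\sigma)+\mathcal D(\kappa_\sigma:q)\big)=\mathcal D(r:s)+c .$$

By (1), every extension of $P_\beta$ has cross-entropy at least $\mathcal D(s_\beta:s)+c$, and $\widehat{s_\beta}$ attains this value. □

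## 4. TAME PAIRS

Throughout this section, $T$ is a junction tree for $\mathbf A$ that carries $\mathbf B$, and $q$ is the ME extension of a consistent pdb with scheme $\mathbf B$.

### 4.1. Reduction to matrix scaling

**Lemma 4.1.** Let $p$ be either $q$ or the $q$-MCE extension of a $q$-consistent pdb with scheme $\mathbf A$. For every node $A$, the variable sets of the branches at $A$ are conditionally independent under $p$, given $x_A$.

*Proof.* Fix $A$. For any distribution $p$, define

$$p^*(x)=p[A](x_A)\prod_D p(x_D\mid x_A),$$

where $D$ ranges over the variable sets of the branches at $A$. Then $p^*$ and $p$ have the same marginals on the sets $A\cup D$, and hence, by Fact 2.1, on all edges of $\mathbf A\cup\mathbf B$. Also $\mathcal H(p^*)\ge\mathcal H(p)$. Uniqueness of the ME extension gives $q^*=q$.

Now let $p$ be a $q$-MCE extension. Since $q=q^*$, the distribution $p^*$ is dominated by $q$, and $\log q$ has the same expectation under $p^*$ as under $p$. Therefore $\mathcal D(p^*:q)\le\mathcal D(p:q)$, and uniqueness gives $p^*=p$. □

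Root $T$ at a node $A_0$, and list the nodes so that each follows its parent. If $A'$ is a child of $A$, all nodes before $A'$ lie outside the branch at $A$ that contains $A'$. By the chain rule, the distributions of Lemma 4.1 therefore satisfy

$$p=p[A_0]\prod_{(A,A')}\frac{p[A\cup A']}{p[A]} .\tag{2}$$

Here the product is over the arcs, with $A$ the parent, and $0/0=0$.

**Theorem 4.2.** Suppose that $T$ has at least one arc. A pdb $P$ with scheme $\mathbf A$ is $q$-consistent if and only if $\{p_A,p_{A'}\}$ is $q[A\cup A']$-consistent for every arc $(A,A')$. In that case the $q$-MCE extension of $P$ is given by (2), where $p[A\cup A']$ is the $q[A\cup A']$-MCE extension of $\{p_A,p_{A'}\}$.

*Proof.* (*only if*) Take marginals of an extension dominated by $q$.

(*if*) For each arc choose an extension $r_{AA'}$ of $\{p_A,p_{A'}\}$ dominated by $q[A\cup A']$, and put $p=p_{A_0}\prod r_{AA'}/p_A$. A child $A'$ meets the earlier nodes only inside its parent $A$. Induction along the list then shows that $p$ is a distribution with marginals $r_{AA'}$. By (2) for $q$, it is dominated by $q$, and

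$$\mathcal D(p:q)=\mathcal D(p_{A_0}:q[A_0])+\sum_{(A,A')}\big(\mathcal D(r_{AA'}:q[A\cup A'])-\mathcal D(p_A:q[A])\big).$$

By (2), the $q$-MCE extension is among the distributions so constructed. The terms of the sum can be minimized separately, which proves the last assertion. □

Each subproblem is a matrix scaling. Its rows are the states of $A$, its columns are the states of $A'$, and incompatible states give a zero entry.

### 4.2. A problem that no tame pair expresses

By a *die* we mean a linear problem with $\Sigma=\{0,1,3,7\}$, $f(\sigma)=\sigma$ and any strictly positive prior $s$. The faces are chosen so that their six positive differences are distinct.

**Lemma 4.3.** Let $t>0$, $t\neq1$, and let $\ell,\ell'$ be affine functions on $\mathbb R$. If $\ell(\sigma)+t^\sigma\ell'(\sigma)$ has four distinct zeros, then $\ell=\ell'=0$.

*Proof.* Let $\lambda=\log t$, and let $a$ be the slope of $\ell'$. The second derivative of the given function is $t^\sigma(\lambda^2\ell'(\sigma)+2\lambda a)$. By Rolle's theorem it has two zeros, so its affine factor vanishes identically. Hence $a=0$, then $\ell'=0$, and finally $\ell=0$. □

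**Theorem 4.4.** A tame pair expresses no die.

*Proof.* Suppose that it does, and use the notation of Lemma 3.3. Let $\beta$ be the mean of $s$. Then $s_\beta=s$, so $p=\hat s$ is the $q$-MCE extension of $P_\beta$. Put $Z=\|p\|$, and write $E_\sigma$ for expectation under $\kappa_\sigma$. Since $\kappa_\sigma$ extends $P_\sigma$,

$$E_\sigma[h]\text{ is affine in }\sigma\text{ whenever }h\text{ is a function of }x_A\text{ for some }A\in\mathbf A.\tag{3}$$

If $\mathbf A=\{X\}$, the indicator of $\varphi^{-1}(1)$ contradicts (3). So $T$ has $n\ge2$ nodes. We let each node select an incident arc, depending on its state, and then count the selections in two ways.

*Step 1: $\varphi$ is additive.* Let $d$ be a real function on $Z$ whose marginals on all edges of $\mathbf A$ vanish. For small $\varepsilon$, the function $p+\varepsilon d$ is an extension of $P_\beta$ dominated by $q$. By (1) its image has mean $\beta$, so $\sum_x d(x)\varphi(x)=0$. Thus $\varphi$ is orthogonal to the kernel of the marginal map. Consequently there are real functions $F_A$ with

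$$\varphi(x)=\sum_{A\in\mathbf A}F_A(x_A)\qquad(x\in Z).$$

For an arc $e=\{A,A'\}$, let $F^{A,e}$ be the sum of the $F_C$ over the nodes $C$ in the component of $T-e$ that contains $A$. On $Z$ we have $\varphi=F^{A,e}+F^{A',e}$.

*Step 2: selecting arcs.* Fix a node $A$ and a state $a\in Z[A]$, and condition $p$ on $x_A=a$. By Lemma 4.1 the branch sums $F^{A',e}$, for the arcs $e=\{A,A'\}$ at $A$, are independent. Their total plus $F_A(a)$ lies in $\Sigma$.

At most one branch sum is nonconstant. Indeed, if one took values $u<u'$ and another took values $v<v'$, then $\Sigma$ would contain a translate of $\{u+v,\,u'+v,\,u+v',\,u'+v'\}$. The difference $u'-u$ would then occur twice in $\Sigma$.

Select an arc at $A$ such that the branch sums of all other arcs at $A$ are constant given $x_A=a$. Let $\chi_{A,e}(x)$ be 1 if $e$ is the arc selected for $x_A$, and 0 otherwise. Then, on $Z$:

- where $\chi_{A,e}=1$, the sum $F^{A,e}$ is a function of $x_A$;
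- where $\chi_{A,e}=0$, the sum $F^{A',e}$ is a function of $x_A$.

*Step 3: counting.* Fix an arc $e=\{A,A'\}$ and $t>0$, $t\ne1$. Put

$$\psi=t^{F^{A,e}}=t^{\varphi}\,t^{-F^{A',e}}.$$

Under $\kappa_\sigma$ we have $\varphi=\sigma$. Step 2, applied at $A$ and at $A'$, together with (3), gives affine functions $\ell_1,\dots,\ell_4$ such that

$$E_\sigma[\psi\chi_{A,e}]=\ell_1(\sigma),\qquad E_\sigma[\psi(1-\chi_{A,e})]=t^\sigma\ell_2(\sigma),$$

$$E_\sigma[\psi(1-\chi_{A',e})]=\ell_3(\sigma),\qquad E_\sigma[\psi\chi_{A',e}]=t^\sigma\ell_4(\sigma).$$

Both rows add up to $E_\sigma[\psi]$, for each of the four values of $\sigma$. Lemma 4.3 yields $\ell_1=\ell_3$. Taking $\sigma=0$ and letting $t\to1$, we obtain

$$E_0[\chi_{A,e}]+E_0[\chi_{A',e}]=1 .$$

Sum this identity over the $n-1$ arcs. Every node selects exactly one arc, so the left-hand sides add up to $n$. This is a contradiction. □

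## 5. THREE PARTITIONS

We now begin the proof of universality. This section replaces any number of rational linear constraints by three partitions of a finite set.

**Definition 5.1.** A *$k$-presentation* of $(\Sigma,s,f)$ consists of a finite nonempty set $U$, a map $\tau:U\to\Sigma$ and partitions $\pi_1,\dots,\pi_k$ of $U$ such that, with $U_\sigma=\tau^{-1}(\sigma)$:

(P1) $|U_\sigma|=s(\sigma)|U|$ for every $\sigma$;

(P2) for every class $C$ of every $\pi_i$, the ratio $|C\cap U_\sigma|/|U_\sigma|$ is an affine function of $f(\sigma)$;

(P3) $f\circ\tau=h_1+\dots+h_k$, where $h_i:U\to\mathbb R^m$ is constant on the classes of $\pi_i$.

By (P3), the masses of the classes determine the mean of $f$. By (P2), for distributions that are uniform on each $U_\sigma$, they reveal nothing else.

We will split $2f(\sigma)$ at random into three summands, each with a law affine in $f(\sigma)$. Splitting the coordinates independently would give laws containing products of coordinates. The next lemma supplies small signed corrections that remove these products.

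Let $L$ be a positive integer, and let $O$ be the set of odd integers $z$ with $|z|<2L$. For $\xi\in\{-1,1\}$ and $z\in O$ put

$$H_\xi=\{(z_1,z_2,z_3)\in O^3:z_1+z_2+z_3=\xi\},\qquad \mu(z)=2L-\frac{|z|}2,\qquad \nu(z)=\frac{\operatorname{sgn}z}2 .$$

Note that $\sum_O\mu=3L^2$. The *$i$-th marginal* of a function on $H_\xi$ assigns to $z\in O$ the sum of its values at the points with $z_i=z$.

**Lemma 5.2.** There are rational-valued functions $e^\xi_1,e^\xi_2,e^\xi_3$ on $H_\xi$ with $|e^\xi_i-1|\le1/L$, such that the $i$-th marginal of $e_i^\xi$ is $\mu+3\xi\nu$ and its other two marginals are $\mu$.

*Proof.* For fixed $z_1$, the equation $z_2+z_3=\xi-z_1$ has

$$2L-\frac{|z_1-\xi|}{2}=\mu(z_1)+\xi\nu(z_1)$$

solutions in $O^2$. So all three marginals of the constant function 1 equal $\mu+\xi\nu$.

Let $\{i,j,l\}=\{1,2,3\}$ and $d_{ij}=(\operatorname{sgn}z_i-\operatorname{sgn}z_j)/(4L)$. If $z_i,z_j\in O$ have opposite signs, then $|z_i+z_j|\le2L-2$, so they extend to a point of $H_\xi$. For each $z_i$ there are $L$ such values of $z_j$. Hence the $i$-th marginal of $d_{ij}$ is $\nu$, and its $j$-th marginal is $-\nu$. Its $l$-th marginal is zero, because exchanging $z_i$ and $z_j$ changes its sign.

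The function $e_i^\xi=1+\xi(d_{ij}+d_{il})$ has the required properties. □

**Theorem 5.3.** Every rational linear problem has a $k$-presentation for every $k\ge3$.

*Proof.* It suffices to treat $k=3$, since partitions with a single class can be added. Multiplying $f$ by a positive integer does not affect (P1)–(P3). So assume that its coordinates $f_1,\dots,f_m$ are integers of absolute value at most $M$, where $M\ge1$.

Let $n=2Mm$, and divide $\{1,\dots,n\}$ into sets $N_1,\dots,N_m$ of size $2M$. For each $\sigma$, choose signs $\xi_j(\sigma)\in\{-1,1\}$ with

$$\sum_{j\in N_a}\xi_j(\sigma)=2f_a(\sigma)\qquad(1\le a\le m).\tag{4}$$

Take $L=8n$. Let $H(\sigma)$ be the set of $n\times3$ matrices $z$ whose $j$-th row lies in $H_{\xi_j(\sigma)}$. Write $e_{j,i}$ for the function $e_i^{\xi_j(\sigma)}$ evaluated at row $j$. For a nonempty set $J\subseteq\{1,\dots,n\}$, let $j_J$ be its least element. On $H(\sigma)$ define

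$$w_\sigma=\prod_{j=1}^n e_{j,3}\;-\sum_{|J|\ge2}(e_{j_J,3}-e_{j_J,1})\prod_{j\in J\setminus\{j_J\}}(e_{j,3}-e_{j,2})\prod_{j\notin J}e_{j,1}.\tag{5}$$

*Positivity.* The first product is at least $(1-1/L)^n\ge7/8$. Each difference in (5) has absolute value at most $2/L$. So the sum has absolute value at most

$$(1+1/L)^n\big((1+2/L)^n-1\big)\le \exp(1/8)\big(\exp(1/4)-1\big)<1/3 .$$

Thus $w_\sigma$ is strictly positive and rational.

*Column marginals.* Every term of (5) is a product of functions of distinct rows. Its marginal on column $i$ is therefore the tensor product of the $i$-th marginals of its factors.

Each term with $|J|\ge2$ has a factor $e_{j,3}-e_{j,2}$, whose first marginal is zero. It also has the factor $e_{j_J,3}-e_{j_J,1}$, whose second marginal is zero. Hence the marginals of $w_\sigma$ on columns 1 and 2 both equal $\mu^{\otimes n}$. In particular, the total mass of $w_\sigma$ is $(3L^2)^n$ for every $\sigma$.

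On column 3, the first product has marginal $\bigotimes_j(\mu+3\xi_j(\sigma)\nu)$. The term indexed by $J$ has as its marginal the tensor product with $3\xi_j(\sigma)\nu$ in the positions $j\in J$ and $\mu$ elsewhere. So the subtraction cancels exactly the terms of degree at least two in $\nu$. What remains is

$$\mu^{\otimes n}+3\sum_{j=1}^n\xi_j(\sigma)\,\nu_j,\tag{6}$$

where $\nu_j$ has $\nu$ in position $j$ and $\mu$ elsewhere.

*The three summands.* Define $y_i(z)\in\mathbb Z^m$ by $y_i(z)_a=\sum_{j\in N_a}z_{ji}$. By (4),

$$y_1(z)+y_2(z)+y_3(z)=2f(\sigma)\qquad(z\in H(\sigma)).\tag{7}$$

The images of $w_\sigma$ under $y_1$ and $y_2$ do not depend on $\sigma$. Let $\rho_0$ be the image of $\mu^{\otimes n}$ under $y_3$. By symmetry, the image of $\nu_j$ is the same signed measure $\rho_a$ for all $j\in N_a$. By (4) and (6), the image of $w_\sigma$ under $y_3$ is

$$\rho_0+6\sum_{a=1}^m f_a(\sigma)\rho_a .$$

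So all three images are affine in $f(\sigma)$.

Finally, form $U$ by taking copies of each pair $(\sigma,z)$ with $z\in H(\sigma)$, in numbers proportional to the positive rationals $s(\sigma)w_\sigma(z)$. Let $\tau$ return $\sigma$, and let $\pi_i$ be the partition by the value of $y_i$. Then (P1) holds because the $w_\sigma$ have equal mass, (P2) has just been shown, and (P3) follows from (7). □

## 6. PAIRS WITH A KNOT

A presentation need not have the form of a table. Classes from different partitions may share many points, and classes that meet pairwise may have no common point. We remove both defects by passing to a finite cover.

### 6.1. A cover of a presentation

Fix a $k$-presentation $(U,\tau,\pi_1,\dots,\pi_k)$, and write $[k]=\{1,\dots,k\}$. Choose permutations $\theta_i$ of $U$, acting on the right, whose cycles are the classes of $\pi_i$.

Consider the direct product of copies of the symmetric group of $U$, one for each $I\subseteq[k]$. Let $g_i$ be the element whose $I$-th component is $\theta_i$ if $i\in I$, and the identity otherwise. Let $\Gamma_I$ be the subgroup generated by $\{g_i:i\in I\}$, and put $\Gamma=\Gamma_{[k]}$. We include a proof of the following known facts (cf. [2]).

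**Lemma 6.1.** (i) $\Gamma_I\cap\Gamma_J=\Gamma_{I\cap J}$.

(ii) If finitely many cosets of the form $\gamma\Gamma_I$, with $\gamma\in\Gamma$ and $I\subseteq[k]$, meet pairwise, then they have a common element.

*Proof.* Let $\alpha_J$ be the endomorphism of the direct product for which the $I$-th component of $\alpha_J(\gamma)$ is the $(I\cap J)$-th component of $\gamma$. It fixes $g_i$ for $i\in J$ and sends the other $g_i$ to the identity. So it fixes $\Gamma_J$ pointwise and maps $\Gamma_I$ into $\Gamma_{I\cap J}$.

*Proof of (i).* If $\gamma\in\Gamma_I\cap\Gamma_J$, then $\gamma=\alpha_J(\gamma)\in\Gamma_{I\cap J}$. The other inclusion is clear.

*Proof of (ii).* First take three pairwise meeting cosets $Y_1,Y_2,Y_3$ of $\Gamma_{I_1},\Gamma_{I_2},\Gamma_{I_3}$. After a translation, $Y_1=\Gamma_{I_1}$ and $Y_3=\Gamma_{I_3}$. Choose $\gamma\in Y_1\cap Y_2$, and then $\delta\in\Gamma_{I_2}$ with $\gamma\delta\in Y_3$.

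With $\alpha=\alpha_{I_3}$ we have $\gamma\delta=\alpha(\gamma)\alpha(\delta)$. The element $\alpha(\gamma)$ lies in $Y_1\cap Y_3$. It equals $\gamma\delta\,\alpha(\delta)^{-1}$, so it also lies in $\gamma\Gamma_{I_2}=Y_2$.

For a larger family, replace two members by their intersection. By (i) this is a coset of the same form, and by the case of three cosets it meets every other member. Induction completes the proof. □

Let $W=U\times\Gamma$. The group $\Gamma$ acts freely on $W$ by right multiplication in the second factor. It also acts on $U$ through its $[k]$-th component. Define $\eta:W\to U$ by $\eta(u,\gamma)=u\gamma$, and let $\pi_i'$ be the partition of $W$ into orbits of $\Gamma_{\{i\}}$.

**Lemma 6.2.** $(W,\tau\circ\eta,\pi'_1,\dots,\pi'_k)$ is a $k$-presentation of the same linear problem.

*Proof.* Every fibre of $\eta$ has $|\Gamma|$ elements, which gives (P1). The map $\eta$ commutes with the action of $\Gamma$. It therefore sends a class $C'$ of $\pi'_i$ onto a class $C$ of $\pi_i$, with $|C'|/|C|$ points of $C'$ over each point of $C$. So the ratio in (P2) for $C'$ is a constant multiple of the ratio for $C$. For (P3), compose the functions $h_i$ with $\eta$. □

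### 6.2. Universality

**Theorem 6.3.** A pair with a knot expresses every rational linear problem, with a prior $q$ that is uniform on its support.

*Proof.* Let $K$ be a knot, and let $A_1,\dots,A_k$ be the maximal edges of $\mathbf A(K)$. Take a $k$-presentation from Theorem 5.3, and construct $W$ as above.

For $v\in K$, let $I(v)=\{i:v\in A_i\}$. The values of the variable $v$ are the orbits of $\Gamma_{I(v)}$ in $W$. Variables outside $K$ have a single value. Each $w\in W$ defines a state $x(w)$ by

$$x(w)_v=w\Gamma_{I(v)}\qquad(v\in K).$$

Let $Z=\{x(w):w\in W\}$. We show that

(i) $x(w)$ and $x(w')$ agree on $A_i$ if and only if $w$ and $w'$ lie in the same class of $\pi_i'$, and the map $w\mapsto x(w)$ is injective;

(ii) $Z$ is determined by $\mathbf A\cup\mathbf B$;

(iii) identity (1) holds for suitable $\varphi$, $Q$, $P_\beta$ and $c$.

*Proof of (i).* The $A_j$ are pairwise incomparable, so $\bigcap_{v\in A_i}I(v)=\{i\}$. Lemma 6.1(i) gives the first assertion. The second follows because $\Gamma_{\{1\}}\cap\Gamma_{\{2\}}$ is trivial.

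*Proof of (ii).* Suppose that $x_E\in Z[E]$ for every edge $E$ of $\mathbf A\cup\mathbf B$. Whenever $u,v\in K$ lie in a common edge, the orbits $x_u$ and $x_v$ then intersect.

Fix $i$. For $v\in K\setminus A_i$, the set $x_v$ lies in a unique orbit of $\Gamma_{[k]\setminus\{i\}}$, and adjacent vertices of $K\setminus A_i$ give the same orbit. The set $K\setminus A_i$ is nonempty and connected, so all its vertices give one orbit $Y_i$.

Let $i\neq j$. Since $k\ge3$, there is an index $l$ different from both. The edge $A_l$ contains a vertex $u\notin A_i$ and a vertex $v\notin A_j$, possibly equal. Hence

$$Y_i\cap Y_j\supseteq x_u\cap x_v\neq\emptyset .$$

So all the $Y_i$ lie in one copy of $\Gamma$ within $W$, and by Lemma 6.1(ii) they have a common point $w$.

If $I(v)\neq[k]$, Lemma 6.1(i) gives

$$x_v\subseteq\bigcap_{i\notin I(v)}Y_i=w\Gamma_{I(v)} .$$

Both sides are orbits of $\Gamma_{I(v)}$, so they are equal. If $I(v)=[k]$, then $v$ is adjacent to every other vertex of $K$. So $x_v$ meets $Y_1$ and equals $w\Gamma$. Thus $x=x(w)\in Z$.

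*Proof of (iii).* Identify $Z$ with $W$. Put $\varphi=\tau\circ\eta$ on $Z$, and define $\varphi$ arbitrarily elsewhere. Let $\kappa_\sigma$ be uniform on $Z\cap\varphi^{-1}(\sigma)$, and write $\hat r=\sum_\sigma r(\sigma)\kappa_\sigma$. Take $R$ and $q$ from Lemma 3.1, and let $Q=\{q[B]:B\in\mathbf B\}$.

For every $A\in\mathbf A$, the set $A\cap K$ lies in some $A_i$. By (i), the states in $Z$ with a given restriction to $A$ form a union of classes of $\pi'_i$. By (P2), every entry of $\kappa_\sigma[A]$ is therefore an affine function of $f(\sigma)$. Define $P_\beta$ by evaluating these affine functions at $\beta$. Whenever $r$ has mean $\beta$, the family $P_\beta$ consists of the marginals of $\hat r$. In particular, it is a pdb.

Let $p$ be an extension of $P_\beta$ dominated by $q$, and let $r=\varphi(p)$. By (ii) and Lemma 3.1, $p$ is supported in $Z$. By (i) and (P3), $f\circ\varphi$ is a sum on $Z$ of functions of the restrictions $x_A$, $A\in\mathbf A$. Its expectation is thus the same for all extensions of $P_\beta$ supported in $Z$. Comparison with $\widehat{s_\beta}$ shows that $r$ has mean $\beta$. This proves the second case of (1).

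By (P1), the fibre $Z\cap\varphi^{-1}(\sigma)$ has $s(\sigma)|Z|$ elements. Hence

$$\mathcal H(p)\le\mathcal H(r)+\sum_\sigma r(\sigma)\log\big(s(\sigma)|Z|\big)=\log|Z|-\mathcal D(r:s).$$

Since $\mathcal D(p:q)=\log|R|-\mathcal H(p)$, we obtain

$$\mathcal D(p:q)\ge\mathcal D(r:s)+\log\frac{|R|}{|Z|}.$$

For every $r$ with mean $\beta$, equality holds at $p=\hat r$. This proves the first case of (1), with $c=\log(|R|/|Z|)$. □

We can now state the dichotomy.

**Theorem 6.4.** For a pair $(\mathbf A,\mathbf B)$, the following are equivalent:

(a) the pair is not tame;

(b) the pair has a knot;

(c) the pair expresses every rational linear problem;

(d) the pair expresses the die with faces $0,1,3,7$ for some strictly positive prior.

*Proof.* Lemma 2.3 gives (a)⇒(b), and Theorem 6.3 gives (b)⇒(c). The die with uniform prior is rational, so (c)⇒(d). Theorem 4.4 gives (d)⇒(a). □

As in [9], let $I_{\mathbf A}$ be the operator that sends a distribution to the ME extension of its marginals on $\mathbf A$.

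**Corollary 6.5.** Let $\mathbf A$ be a cyclic simple hypergraph, and let $(\Sigma,s,f)$ be a rational linear problem. There are finite value sets and an injective affine map $r\mapsto\hat r$ from distributions on $\Sigma$ to distributions on $\Omega$ such that

$$I_{\mathbf A}(\hat r)=\widehat{s_\beta}\qquad\text{whenever }r\text{ has mean }\beta .$$

*Proof.* Let $\mathbf B$ consist of the singletons. The pair is not tame, so it has a knot. In the proof of Theorem 6.3, every value of every variable occurs in $Z$. Hence $R=\Omega$, the prior $q$ is uniform, and $q$-MCE extensions are ME extensions. Now apply Lemma 3.3. □

If $r$ is an empirical distribution with mean $\beta$, then $s_\beta$ is its maximum likelihood estimate in the closure of the log-linear model with offset $\log s$ and sufficient statistic $f$. For $\mathbf A=\{ab,bc,ac\}$, the corollary therefore embeds this estimator in that of the model of no three-way interaction. Data with estimates on the boundary are included.

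## 7. INTEGER TABLES

For a fixed pair $(\mathbf A,\mathbf B)$, consider the integer form of the relative-consistency problem of [9]:

> Given value sets, a consistent rational pdb $Q$ with scheme $\mathbf B$, and nonnegative integer tables $n_A$ for $A\in\mathbf A$, is there a nonnegative integer table on $\Omega$ with marginals $n_A$ that vanishes outside the support of the ME extension $q$ of $Q$?

All tables are listed in full, with entries in binary. We use the following theorem of Atserias and Kolaitis [1]: for every fixed cyclic hypergraph, it is NP-complete to decide whether given nonnegative integer tables on its edges are the marginals of one nonnegative integer table.

**Theorem 7.1.** For a fixed pair, the problem above is solvable in polynomial time if the pair is tame, and is NP-complete otherwise.

*Proof.* Since $X$ is fixed, $|\Omega|$ is polynomial in the input size. A state belongs to $\|q\|$ exactly when some extension of $Q$ is positive there, so $\|q\|$ can be found by linear programming. In particular, the problem is in NP.

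(*Tame pairs*) The case $\mathbf A=\{X\}$ is immediate. Otherwise take a junction tree that carries $\mathbf B$. For each arc $(A,A')$, use an integer maximum flow to look for a table on $\|q[A\cup A']\|$ with marginals $n_A$ and $n_{A'}$. Such tables exist if the instance has a solution.

Conversely, suppose that they exist, and visit the nodes so that each follows its parent. When a child $A'$ of $A$ is visited, the table built so far and the table for $(A,A')$ both have marginal $n_A$. For each state of $A$, match their units one to one. This extends the table to $A'$. By (2), the final table vanishes outside $\|q\|$.

(*Other pairs*) Let $K$ be a knot with maximal edges $A_1,\dots,A_k$. Consider variables $y_1,\dots,y_k$ and the hypergraph whose $i$-th edge omits only $y_i$. It is cyclic, since its vertices are pairwise adjacent and no edge contains them all. Let $n_1,\dots,n_k$ be integer tables on its edges.

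Let the variable $v\in K$ hold the tuple $(y_j:v\notin A_j)$, and let the other variables be constant. Let $Z$ be the set of states in which, for each $j$, all copies of $y_j$ agree. These states correspond bijectively to the tuples $(y_1,\dots,y_k)$. Since each $K\setminus A_j$ is connected, $Z$ is determined by $\mathbf A\cup\mathbf B$.

The variables of $A_i$ together hold exactly the $y_j$ with $j\ne i$, so $n_i$ can be read as a table on $Z[A_i]$. For $A\in\mathbf A$, choose $i$ with $A\cap K\subseteq A_i$, and let $n_A$ be the corresponding marginal of $n_i$. Let $Q$ consist of the marginals of the distribution $q$ in Lemma 3.1. All of this can be computed in polynomial time.

By Lemma 3.1, every solution of this instance vanishes outside $Z$. Each $A_i$ equals $A\cap K$ for some $A\in\mathbf A$. So the solutions correspond exactly to the nonnegative integer tables with marginals $n_1,\dots,n_k$, and NP-hardness follows from [1]. □

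## 8. CONCLUSIONS

One condition on junction trees settles whether a fixed pair of hypergraphs expresses all rational linear problems in the sense of Definition 3.2. Tame pairs reduce to matrix scaling and fail on a single constraint over four points. For every other pair, restricting to marginal constraints and a maximum-entropy prior loses no rational linear problem.

The value sets in our encoding are very large, so it does not give a practical algorithm for general constraints. We do not know whether an exact encoding of polynomial size exists. It would also be of interest to characterize the linear problems that tame pairs do express, and to decide whether Theorem 4.4 remains true when only the minimizers $s_\beta$ have to be reproduced.
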